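# A Short Proof of the Score Criterion for Causal Mechanism Shifts Under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from several related environments, one often wants to know which variables have changed their causal mechanisms. Xia et al. (2025) give a criterion for additive noise models with arbitrary noise. Unless its causal function is the same in every environment, a common leaf is shifted exactly when its pooled score is not a function of its pooled regression residual. We give a short, self-contained proof. We integrate the score once, and then show that the components of a finite mixture cannot be moved slightly without changing the mixture. The proof needs neither the identifiability condition of the original statement nor any derivative of the causal functions. It also settles the case that the criterion excludes.

## 1 Introduction

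Locating a fault in a production line, or a gene whose regulation differs between two groups of patients, amounts to finding the causal mechanisms that differ between datasets. Several methods do so without learning the causal graphs. DCI [Wang *et al.*, 2018] treats linear Gaussian models, and iSCAN [Chen *et al.*, 2023] treats nonlinear additive noise models (ANMs) with Gaussian noise.

CMSI [Xia *et al.*, 2025] allows arbitrary noise. It rests on Theorem 1 of that paper, which tests a common leaf by regressing the pooled score on the pooled residual. The theorem is developed from the leaf characterization of [Montagna *et al.*, 2023]. It is stated under the identifiability condition of [Peters *et al.*, 2014], which involves a third-order differential equation. We show that neither ingredient is needed. This paper makes two contributions:

- We prove the theorem for any finite number of environments. The noise densities, the parent sets and the law of the remaining variables may all change between environments. The only auxiliary result is an elementary lemma on translates, which we prove in full.
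- We determine exactly when the criterion detects a shift in the excluded case of identical causal functions.

Two qualifications apply. First, a constant can be moved freely between a causal function and its noise, so "identical" must mean identical once constants are assigned to the noise. Without this reading the statement is false (Section 5). Second, the original proof is deferred to an appendix that is not in the proceedings version and was not available to us, and we know of no other proof. We therefore cannot offer a line-by-line comparison. Our claim of simplicity rests on the brevity of the argument and on the tools and hypotheses it removes.

Section 2 reviews earlier work, and Section 3 sets up the model and the lemma. Section 4 states the results, Section 5 examines their hypotheses, and Section 6 concludes. The Appendix contains the complete proofs.

## 2 Related Work

**Score-Based Identification.** SCORE [Rolland *et al.*, 2022] finds the leaves of a Gaussian ANM from the Jacobian of the score. iSCAN [Chen *et al.*, 2023] introduced the use of the pooled score for detecting shifts, and requires noise log-densities with constant second derivative. NoGAM [Montagna *et al.*, 2023] observed that the score of a leaf is a function of its regression residual for any noise law. The easy direction of our proof is that observation.

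**Mixtures of Regressions.** [Hu *et al.*, 2018] illustrate that a mixture of ANMs typically fails to be an ANM. The closest work to our hard direction is [Kitamura and Laage, 2018]. They exploit the fact that mixing non-parallel regressions destroys the location structure of the conditional law. Their goal is the stronger one of recovering the components. They take limits of Laplace or Fourier transforms, under side conditions such as finite moment generating functions or a vanishing ratio of characteristic functions. Our argument needs no such conditions.

**Linear Independence of Translates.** The link between finite mixtures and linear independence is due to [Yakowitz and Spragins, 1968]. Our lemma combines two classical devices. One is the Fourier proof that a nonzero integrable function has linearly independent translates; see [Edgar and Rosenblatt, 1979]. The other is the choice of a maximal independent subfamily and a common multiplier, which embeds a finitely generated torsion-free module in a free one [Lang, 2002, Ch. III, §7]. Both are written out in the Appendix.

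## 3 Preliminaries and Background

We write $[H]=\{1,\dots,H\}$. Translation by $t\in\mathbb R$ is denoted by $(\tau_t v)(u)=v(u-t)$.

**Definition 1** (Environments)**.** *For each $h\in[H]$, environment $h$ is an ANM*

$$X_j=f_j^h(X_{\mathbf{PA}_j^h})+N_j^h,\qquad j\in[d],$$

*with independent noises, directed acyclic graph $G^h$ and joint density $p^h$.*

The noises need not be centered. We assign additive constants to the noise, so that $f_j^h(0)=0$. This changes no distribution and no causal mechanism.

**Definition 2** (Shifted Variable)**.** *Node $j$ is shifted if the conditional law of $X_j$ given its parents differs between two environments.*

The following lemma carries the hard direction of the theorem. It allows arbitrary linear relations among the functions and their translates.

**Lemma 1.** *Let $\nu_1,\dots,\nu_H\in L^1(\mathbb R)$ have positive integrals. There is $\delta>0$ such that, whenever*

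$$\sum_{h=1}^H c_h\,\tau_{\varepsilon_h}\nu_h=\sum_{h=1}^H\nu_h \tag{1}$$

*with all $c_h>0$ and all $|\varepsilon_h|<\delta$, we have $\varepsilon_1=\dots=\varepsilon_H=0$.*

**Problem definition.** Given a node $l$ that is a leaf of every $G^h$, decide from the pooled distribution whether $l$ is shifted.

## 4 Method

Let $q=\sum_h w_hp^h$ be the pooled density, where $w_h>0$ and $\sum_h w_h=1$. Let $s_l=\partial_{x_l}\log q$. With expectations taken under $q$, put

$$R_l=X_l-\mathbb E[X_l\mid X_{\setminus\{l\}}],\qquad g^*(R_l)=\mathbb E[s_l(X)\mid R_l],$$

$$\Delta_l=\mathbb E\big[(g^*(R_l)-s_l(X))^2\big]\in[0,\infty].$$

As in the original statement, the two conditional expectations are taken to exist. In particular, the noise $N_l^h$ of a common leaf has a finite mean $\mu_h$.

### 4.1 Main Results

**Assumption 1.** *The causal functions are continuous. The noise densities are strictly positive and differentiable on $\mathbb R$.*

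This is weaker than what [Xia *et al.*, 2025] assume. They also require non-vanishing densities, which they differentiate to form the scores. In addition, they require $C^3$ causal functions and the identifiability condition.

**Theorem 1.** *Under Assumption 1, let $l$ be a leaf of every $G^h$.*

*(i) If $l$ is not shifted, then $\Delta_l=0$.*

*(ii) If $\Delta_l=0$, then $f_l^1=\dots=f_l^H$.*

*Hence, unless the causal functions of $l$ are identical in all environments, $l$ is shifted if and only if $\Delta_l>0$.*

The last sentence is Theorem 1 of [Xia *et al.*, 2025]. The argument, given in Appendix A.2, runs as follows. Integrating the score shows that $\Delta_l=0$ exactly when the law of the residual does not depend on the other variables. That law is a mixture of translated noise densities. By Lemma 1, none of its components can move as the other variables vary, so the causal functions agree.

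### 4.2 The Excluded Case

Write $Z=X_{\setminus\{l\}}$, with marginal densities $p^h(z)$ and $q(z)$. Let $n_h$ be the density of $N_l^h$, and let $\pi_h(z)=w_hp^h(z)/q(z)$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $f_l^1=\dots=f_l^H$. Then $\Delta_l=0$ if and only if the density $\kappa_z=\sum_h\pi_h(z)\,n_h$ does not depend on $z$. For $H=2$, this holds if and only if $n_1=n_2$ or $Z$ has the same law in both environments.*

Together, Theorem 1 and Corollary 1 decide whether $\Delta_l$ vanishes for every model satisfying Assumption 1.

## 5 Examples

**Constants must be assigned to the noise.** Let $X_1$ and $N$ be independent standard Gaussians. In environment $h\in\{1,2\}$, let $X_2=X_1^2+h+N$. Node 2 is shifted, but $\Delta_2=0$ by Corollary 1. The assumptions of [Xia *et al.*, 2025] hold, since their Eq. (7) reduces to $8x_1^2+2(x_2-x_1^2-h)=1$, which fails off a curve. If $x_1^2+1$ and $x_1^2+2$ counted as different causal functions, this example would refute the theorem.

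**Positivity cannot be dropped.** If the leaf has Exponential(1) noise in every environment, then $q$ is $e^{-x_l}$ times a step function of $x_l$. Thus $s_l=-1$ almost surely, and $\Delta_l=0$ whatever the causal functions are.

**Every proof must use that $H$ is finite.** Index a continuum of environments by a standard Gaussian pair $(\alpha,\beta)$ independent of $(X_1,N)$. Let $X_2=\alpha\cos X_1+\beta\sin X_1+N$. After pooling, $X_2\sim\mathcal N(0,2)$ is independent of $X_1$, so $\Delta_2=0$. In our proof, finiteness is used in Lemma 1.

**Comparing coefficients does not replace Lemma 1.** One might differentiate the mixture in $z$ and equate the coefficients of the noise densities and their derivatives. For arbitrary noise, these functions need not be linearly independent. If $n_1$ is the standard logistic density, then $|n_1'|<n_1$, so $n_2=n_1+n_1'$ is also an admissible density.

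## 6 Conclusion

The score criterion for mechanism shifts follows from one integration and one lemma about finite mixtures of translates. Identifiability of the graphs matters for finding a common leaf, but plays no part in testing whether that leaf is shifted. The only shifts that the test misses are the changes of noise, including changes of intercept, described by Corollary 1.

## A Appendix

### A.1 Proof of Lemma 1

By a *difference operator* we mean a finite sum $\sum_t d_t\tau_t$ over distinct shifts $t$, with real coefficients not all zero. Such operators commute.

Choose a maximal $B\subseteq[H]$ for which the family $(\tau_t\nu_b)_{t\in\mathbb R,\,b\in B}$ is linearly independent. This family is a basis of its span $W$, and $W$ is invariant under translations.

For each $h$ there is a difference operator $D_h$ with $D_h\nu_h\in W$. For $h\in B$, take the identity. For $h\notin B$, maximality gives a nontrivial relation among the basis and the translates of $\nu_h$, and this relation must involve the latter.

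The product $D=D_1\cdots D_H$ therefore sends every $\nu_h$ into $W$. Let $F$ be the finite set of shifts $t$ occurring in the basis expansions of $D\nu_1,\dots,D\nu_H$. Choose $\delta>0$ so that distinct points of $F$ are at least $\delta$ apart.

Now assume (1), and collect the terms that have moved:

$$v=\sum_{h:\ \varepsilon_h\ne0}c_h\,\tau_{\varepsilon_h}\nu_h .$$

The expansion of $Dv=\sum_{\varepsilon_h\ne0}c_h\tau_{\varepsilon_h}D\nu_h$ uses only shifts outside $F$, because $0<|\varepsilon_h|<\delta$. By (1), $v$ is also a linear combination of $\nu_1,\dots,\nu_H$, so the expansion of $Dv$ uses only shifts in $F$. Hence $Dv=0$.

Take Fourier transforms, $\hat v(\xi)=\int e^{i\xi u}v(u)\,du$. A difference operator multiplies $\hat v$ by $\sum_t d_te^{it\xi}$. This is a nonzero entire function, so its zeros are isolated. Thus $D_1\cdots D_Hv=0$ forces $\hat v$ to vanish off a discrete set, and then everywhere by continuity. In particular,

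$$0=\hat v(0)=\sum_{h:\ \varepsilon_h\ne0}c_h\int\nu_h .$$

Every term is positive, so the sum is empty. ∎

### A.2 Proof of Theorem 1

Use the notation $Z$, $n_h$, $\pi_h$ of Section 4.2, and regard $f_h=f_l^h$ as a function of $z\in\mathbb R^{d-1}$. Since $l$ is a leaf,

$$p^h(x_l,z)=p^h(z)\,n_h(x_l-f_h(z)),$$

where $p^h(z)$ is the product of the other mechanisms. By Assumption 1, each $\pi_h$ is positive and continuous. So the pooled regression function

$$m(z)=\mathbb E[X_l\mid Z=z]=\sum_h\pi_h(z)\,(f_h(z)+\mu_h)$$

is continuous, and so is $a_h=f_h-m$. The density of $R_l=X_l-m(Z)$ given $Z=z$ is

$$\rho_z=\sum_h\pi_h(z)\,\tau_{a_h(z)}n_h. \tag{2}$$

Since $q(x_l,z)=q(z)\,\rho_z(x_l-m(z))$, we have

$$s_l(X)=(\log\rho_Z)'(R_l). \tag{3}$$

**Step 1: $\Delta_l=0$ if and only if $\rho_z$ does not depend on $z$.** If $\rho_z$ does not depend on $z$, then (3) makes $s_l(X)$ a function of $R_l$, so $\Delta_l=0$.

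Conversely, let $\Delta_l=0$. The pair $(R_l,Z)$ has a positive density. By (3) and Fubini's theorem, for almost every $z$ we have $(\log\rho_z)'=g^*$ almost everywhere. For two such points $z$ and $\tilde z$, the function $\log\rho_z-\log\rho_{\tilde z}$ has derivative zero almost everywhere, so it is constant.¹ Both densities integrate to one, so $\rho_z=\rho_{\tilde z}$. Such points are dense, and $z\mapsto\rho_z(u)$ is continuous by (2). The equality therefore holds for all $z$ and $\tilde z$.

**Step 2: proof of (i).** If $l$ is not shifted, then $q(x_l\mid z)=n_1(x_l-f_1(z))$. Hence $m=f_1+\mu_1$ and $\rho_z=\tau_{-\mu_1}n_1$ for all $z$. Step 1 gives $\Delta_l=0$.

**Step 3: proof of (ii).** Let $\Delta_l=0$. Fix $z_0$ and put $\nu_h=\pi_h(z_0)\,\tau_{a_h(z_0)}n_h$. By Step 1, $\rho_z=\rho_{z_0}$ for every $z$. By (2), this is equation (1) with

$$c_h=\frac{\pi_h(z)}{\pi_h(z_0)}>0,\qquad \varepsilon_h=a_h(z)-a_h(z_0).$$

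For $z$ near $z_0$, continuity gives $|\varepsilon_h|<\delta$ for all $h$, so Lemma 1 gives $a_h(z)=a_h(z_0)$. Each $a_h$ is thus locally constant on the connected space $\mathbb R^{d-1}$, and hence constant. So $f_h-f_k=a_h-a_k$ is constant for all $h,k$. It vanishes at the origin, so $f_h=f_k$. ∎

¹ This is the fundamental theorem of calculus, and it is immediate for $C^1$ densities. In general, if $\phi$ is differentiable at every point of $[a,b]$ and $\phi'$ is integrable there, then $\phi(b)-\phi(a)=\int_a^b\phi'$ [Rudin, 1987, Theorem 7.21]. The same identity holds for absolutely continuous $\phi$. The proof therefore applies unchanged when the noise densities are positive and locally absolutely continuous, which includes Laplace noise.

### A.3 Proof of Corollary 1

When the $f_h$ coincide, all $a_h(z)$ equal $a(z)=-\sum_h\pi_h(z)\mu_h$, which is minus the mean of $\kappa_z$. Equation (2) becomes $\rho_z=\tau_{a(z)}\kappa_z$.

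If $\kappa_z$ does not depend on $z$, then neither do $a(z)$ and $\rho_z$, so $\Delta_l=0$ by Step 1. If $\Delta_l=0$, then $\rho_z$ and $a(z)$ do not depend on $z$ by Steps 1 and 3, so neither does $\kappa_z$.

For $H=2$, we have $\kappa_z=n_2+\pi_1(z)(n_1-n_2)$. This is independent of $z$ exactly when $n_1=n_2$ or $\pi_1$ is constant. The latter means that the densities $p^1(z)$ and $p^2(z)$ are proportional, and hence equal. ∎
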